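# How long can the middle step of the Glowinski–Le Tallec splitting method be?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Glowinski–Le Tallec method seeks a zero of $A+B$ by two forward-backward steps of length $\lambda_1$ enclosing a backward-forward step of length $\lambda_2$. We suppose that $A$ is maximal monotone and that $I-\lambda_1B$ is a $\rho$-contraction of a Hilbert space. We show that for any middle steps, even variable or infinite ones, the error is $O(r^k)$ with $r=\rho^2/(1-\rho^2)$, and that this rate is attained. For each constant $\lambda_2\ge(1+\sqrt2)\lambda_1$ we find the exact worst-case rate. We then consider equilibrium problems in which $B$ is the gradient of a strongly convex function with condition number $\kappa$. For this class, some $\lambda_1$ guarantees convergence for all $\lambda_2>0$ if and only if $\kappa\le3+2\sqrt2$. For the same class and any $\kappa$, we also determine the critical value of $\lambda_2$ when $\lambda_1$ is at most the inverse of the Lipschitz constant of $B$.

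**Keywords** Maximal monotone operator · Glowinski–Le Tallec splitting method · Equilibrium problem · Worst-case rate · Kantorovich constant

## 1 Introduction

An equilibrium problem whose bifunction is convex and differentiable in its second argument can be written as an inclusion $0\in Ax+Bx$, with $A$ a normal cone. Vuong and Strodiot [10] proposed to solve it by the three-step splitting of Glowinski and Le Tallec [6], which Haubruge, Nguyen and Strodiot [7] had analysed for $\lambda_2\le\lambda_1$. In the experiments of [10] the method often became faster as $\lambda_2$ grew, up to $\lambda_2=250\lambda_1$. For a $\sigma$-co-coercive and $\delta$-strongly monotone $B$, it is proved in [10, Corollary 3.2] that a suitable $\lambda_1$ permits every $\lambda_2>0$ if $\sigma\delta\ge1/2$. Two of the three test problems of [10] violate this condition. We therefore ask for which problems the middle step can be arbitrarily long, and where its limit lies for the others.

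The estimates of [10] are products of Lipschitz constants of the factors of the iteration. Tight constants are now known for several two-step methods. See Giselsson [5] and Ryu et al. [9] for Douglas–Rachford splitting, and Briceño-Arias, Roldán and Taylor [2] for the composition of two relaxed resolvents of [3]. That composition is the Glowinski–Le Tallec iteration with one outer step removed. We know of no sharp result for the full iteration with a long middle step, and multiplying sharp constants does not give one (Remark 2.1). Our proofs use the fact that both outer steps evaluate the same operators. The general technique of adding weighted monotonicity and Lipschitz inequalities comes from performance estimation and related work [4,8,9].

Section 2 rewrites the method and proves two lemmas. Section 3 gives the sharp bound over all middle steps and the exact rate for long constant ones. Section 4 derives the thresholds for equilibrium problems with a potential, and Section 5 lists the cases left open.

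## 2 Preliminaries

Let $H$ be a real Hilbert space, and let $A:H\to2^H$ and $B:H\to H$ be maximal monotone. We consider the problem

$$(P)\qquad\text{find } x^*\in H\ \text{ with }\ 0\in Ax^*+Bx^*.$$

With $J_{\lambda A}=(I+\lambda A)^{-1}$, the Glowinski–Le Tallec iteration is

$$x^{k+1}=J_{\lambda_1A}(I-\lambda_1B)\,J_{\lambda_2B}(I-\lambda_2A)\,J_{\lambda_1A}(I-\lambda_1B)x^k,$$

where $I-\lambda_2A$ uses the value of $A$ supplied by the preceding resolvent. Put

$$J=J_{\lambda_1A},\qquad F=I-\lambda_1B,\qquad \theta=\frac{\lambda_2}{\lambda_1+\lambda_2}.$$

The middle step solves $z+\lambda_2Bz=y-\frac{\lambda_2}{\lambda_1}(Fx-y)$, where $y=JFx$. Hence the iteration reads

$$y^k=JFx^k,\qquad z^k=y^k+\theta(Fz^k-Fx^k),\qquad x^{k+1}=JFz^k.\tag{2.1}$$

Our basic assumption is that, for some $\rho\in(0,1)$,

$$\|Fu-Fu'\|\le\rho\|u-u'\|\qquad\forall u,u'\in H.\tag{2.2}$$

It holds, for instance, if $B$ is $\sigma$-co-coercive and strongly monotone and $0<\lambda_1<2\sigma$ [10, Lemma 2.3]. Under (2.2), the contraction $JF$ has a unique fixed point, which is the solution $x^*$. Moreover, (2.1) defines $z^k$ uniquely for every $\theta\in[0,1]$. The value $\theta=1$ represents $\lambda_2=+\infty$.

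**Definition 2.1** The method *has the rate* $R$ on a class of problems if there is a constant $K$ such that $\|x^k-x^*\|\le KR^k\|x^0-x^*\|$ for all these problems, all $x^0$ and all $k$. The rate is *exact* if no smaller number has this property.

In the convergence proofs we replace $A$ by $\lambda_1(A(x^*+\cdot)+Bx^*)$ and $B$ by $\lambda_1(B(x^*+\cdot)-Bx^*)$. This translates the iterates, preserves $\rho$ and $\theta$, and reduces matters to

$$\lambda_1=1,\qquad x^*=0,\qquad F0=J0=0.$$

To an iterate $x=x^k$, with $y=y^k$ and $z=z^k$, we then attach the vectors

$$q=Fx-y\in Ay,\qquad s=y-\theta Fx=(1-\theta)y-\theta q=z-\theta Fz.\tag{2.3}$$

Since $0\in A0$, we have $\langle q,y\rangle\ge0$.

**Lemma 2.1** *Under (2.2) and the above normalization,*

$$\|x^{k+1}\|\le\|Fz^k\|\le\rho\|z^k\|\le\frac{\rho^2\max\{\theta,1-\theta\}}{1-\theta\rho}\,\|x^k\|.$$

*Proof* From $\langle q,y\rangle\ge0$ we get $\|s\|\le\max\{\theta,1-\theta\}\|Fx\|$. Also $\|z\|\le\|s\|+\theta\rho\|z\|$, and $J$ is nonexpansive. □

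**Remark 2.1** This is the argument of [10] with the best constant for each of the factors $F$, $J-\theta I$, $F(I-\theta F)^{-1}$ and $J$. For $\theta\le1/2$ the bound is attained by $A=0$, $F=\rho I$. For $\theta=1$ it equals $\rho^2/(1-\rho)$, which will turn out to be too large by the factor $1+\rho$. □

**Lemma 2.2** *Let $r=\rho^2/(1-\rho^2)$ and $\tau\in[0,1]$. If $u,\bar u,v,\bar v\in H$ satisfy*

$$\|\bar u\|\le\rho\|u\|,\qquad \|2v-\bar u-\bar v\|\le\tau\rho\|v-u\|,$$

*then*

$$\langle v,v-\bar v\rangle+(1-\tau)\rho\|v\|\|v-u\|\le r\langle u,u-\bar u\rangle.$$

*Proof* Set $\Sigma=\|v\|^2+r\|u\|^2$. Then

$$\begin{aligned}\langle v,v-\bar v\rangle-r\langle u,u-\bar u\rangle&=\langle v,2v-\bar u-\bar v\rangle+\langle v+ru,\bar u\rangle-\Sigma\\&\le\tau\rho\|v\|\|v-u\|+\rho\|u\|\|v+ru\|-\Sigma.\end{aligned}$$

Since $r\|v-u\|^2+\|v+ru\|^2=(1+r)\Sigma$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives

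$$\|v\|\|v-u\|+\|u\|\|v+ru\|\le\sqrt{\Sigma/r}\,\sqrt{(1+r)\Sigma}=\Sigma/\rho.$$

The two estimates together prove the claim. □

## 3 Convergence of the method with long middle steps

The first theorem requires of the middle step only that

$$\|2(z^k-y^k)-(Fz^k-Fx^k)\|\le\tau\|Fz^k-Fx^k\|\tag{3.1}$$

for some $\tau\in[0,1]$. A constant step satisfies (3.1) with $\tau=|2\theta-1|$. With $\tau=1$, the condition allows any sequence of steps $\lambda_2^k\in[0,+\infty]$. It also allows $\theta$ to be replaced in (2.1) by arbitrary self-adjoint operators $0\preceq\Theta_k\preceq I$.

**Theorem 3.1** *Assume (2.2). Let $y^k=JFx^k$ and $x^{k+1}=JFz^k$, where the points $z^k$ satisfy (3.1). Then*

$$\|x^k-x^*\|\le\sqrt{\frac{1+\rho}{1-\rho}}\;r_\tau^k\,\|x^0-x^*\|,\qquad r_\tau=\frac{\rho^2}{1-\rho^2}\Big(1+(1-\tau)\frac{1-\rho}{1+\rho}\Big)^{-1/2}.$$

*Proof* The operator $2J-I$ is nonexpansive, so $T=(2J-I)F$ is a $\rho$-contraction with $T0=0$. Define

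$$E_T(u)=\langle u,u-Tu\rangle,\qquad E_F(u)=\langle u,u-Fu\rangle.$$

Both quantities lie between $(1-\rho)\|u\|^2$ and $(1+\rho)\|u\|^2$. We apply Lemma 2.2 twice, exchanging the roles of $T$ and $F$.

Since $Tx^k=2y^k-Fx^k$, condition (3.1) gives

$$\|2z^k-Tx^k-Fz^k\|\le\tau\rho\|z^k-x^k\|.$$

In particular $2\|z^k\|\le\rho(\|x^k\|+\|z^k\|+\|z^k-x^k\|)$, whence $\rho\|z^k-x^k\|\ge(1-\rho)\|z^k\|$. Lemma 2.2 with $(u,\bar u,v,\bar v)=(x^k,Tx^k,z^k,Fz^k)$ therefore yields

$$\Big(1+(1-\tau)\frac{1-\rho}{1+\rho}\Big)E_F(z^k)\le rE_T(x^k).$$

Next, $2x^{k+1}-Fz^k=Tz^k$, so that

$$\|2x^{k+1}-Fz^k-Tx^{k+1}\|\le\rho\|x^{k+1}-z^k\|.$$

Lemma 2.2 with $\tau=1$ and $(u,\bar u,v,\bar v)=(z^k,Fz^k,x^{k+1},Tx^{k+1})$ gives $E_T(x^{k+1})\le rE_F(z^k)$. Thus $E_T(x^{k+1})\le r_\tau^2E_T(x^k)$, and the result follows. □

We turn to constant steps. The case $\theta=1$ of the next theorem shows that Theorem 3.1 is sharp for $\tau=1$.

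**Theorem 3.2** *Let $\lambda_2\in[(1+\sqrt2)\lambda_1,+\infty]$, that is, $\theta\in[1/\sqrt2,1]$. On the problems satisfying (2.2), the method has the exact rate*

$$R(\rho,\theta)=\frac{\theta\rho^2+\frac14\theta^2(1-\theta)^2\rho^4}{1-\theta^2\rho^2}.$$

*It is attained in $\mathbb R^2$, with $A$ the normal cone to a line and $B$ a symmetric positive definite matrix.*

*Proof* We use the constants

$$a=\rho^2,\quad c=a\theta,\quad h=\frac{c(1-\theta)}2,\quad D=1-c\theta,\quad n=c+h^2,\quad\gamma=\frac{1+\theta}2,\quad\mu=\frac{3\theta-1}2.$$

Then $R=n/D$, $0\le h<1$, $\gamma,\mu\in(0,1]$, and

$$\gamma+\mu=2\theta,\quad c\gamma=c-h,\quad c\theta=c-2h,\quad c\mu=c-3h,\quad D+c\gamma=1+h.\tag{3.2}$$

Let $\Phi(u,u')=a\langle u,u'\rangle-\langle Fu,Fu'\rangle$ and $\Phi(u)=\Phi(u,u)$. By (2.2),

$$\Phi(u)\ge0,\qquad \Phi(u)+\Phi(u')-2\Phi(u,u')\ge0.\tag{3.3}$$

Besides $q$ and $s$, we attach to each iterate $x$ the vectors

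$$m=Fx+cx,\qquad v=y+hx,\qquad b=\gamma m-2v,\qquad d=\gamma m-2\theta v.$$

By (3.2),

$$s=v-\theta m+c\mu x,\qquad q=m-v-c\gamma x,\qquad\Phi(x)=aD\|x\|^2+2c\langle m,x\rangle-\|m\|^2.\tag{3.4}$$

We also attach to $x$ the numbers

$$\begin{aligned}X&=\tfrac2\theta\langle s,v-\theta m\rangle+\mu\Phi(x),\\Y&=\gamma\Phi(x)-4\langle x,(1+h)x-\theta v\rangle-4\theta\langle q,x-y\rangle,\\U&=DX+c\|b\|^2+\tfrac{D\mu}{\gamma\theta}\|c\gamma x-v\|^2,\\W&=nY+c\|d\|^2+2cD\langle d,x\rangle+cD(2D+a\gamma\mu)\|x\|^2.\end{aligned}$$

Below, the subscript "$-$" marks quantities attached to $x^k$, and those without a subscript belong to $x=x^{k+1}$. We write $z=z^k$, $w=Fz$ and $p=w-x\in Ax$.

*Step 1: $R^2U_-+W\ge0$.* Consider

$$\begin{aligned}S={}&\tfrac{2R}c\Phi(z)+\gamma\big[\Phi(x)-2\Phi(z,x)\big]+R\mu\big[\Phi(x_-)-2\Phi(z,x_-)\big]\\&+4\theta\langle p-q,x-y\rangle+4(1+h)(1-\theta)\langle p,x\rangle.\end{aligned}$$

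Since $R\ge c$ and $c<1$, we have $2R/c\ge1+R\ge\gamma+R\mu$. Hence $S\ge0$, by (3.3) and the monotonicity of $A$. The second line of $S$ equals $4\langle p,(1+h)x-\theta v\rangle-4\theta\langle q,x-y\rangle$. Substituting $z=s_-+\theta w$ and $p=w-x$, we obtain

$$S=-\tfrac{2n}c\|w\|^2+2\langle w,d+2Dx-Rb_-\rangle-2a\gamma\langle s_-,x\rangle+RX_-+Y.\tag{3.5}$$

The sum of the first two terms is at most $\frac c{2n}\|d+2Dx-Rb_-\|^2$. As $\|d-Rb_-\|^2\le2\|d\|^2+2R^2\|b_-\|^2$, this is at most

$$\tfrac cn\big(\|d\|^2+2D\langle d,x\rangle+2D^2\|x\|^2+R^2\|b_-\|^2\big)-2c\langle b_-,x\rangle.$$

Now $cb_-+a\gamma s_-=a\mu(c\gamma x_--v_-)$. So the terms that still couple the two iterates add up to

$$-2a\mu\langle c\gamma x_--v_-,x\rangle\le\tfrac{R\mu}{\gamma\theta}\|c\gamma x_--v_-\|^2+\tfrac{ac\gamma\mu}R\|x\|^2.$$

Multiplying by $n=RD$, we conclude that $0\le nS\le R^2U_-+W$.

*Step 2: $U+W\le0$.* We claim that

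$$U+W+\gamma(1-h^2)\Phi(x)+4(1+h)(1-\theta h)\langle q,y\rangle=-\beta\|v\|^2,\tag{3.6}$$

where

$$\beta=D\,\frac{4\theta^2-\theta-1}{\theta(1+\theta)}-2c(1-\theta)^2.$$

On the left of (3.6), the total coefficients of $\Phi(x)$ and $\langle q,y\rangle$ are, respectively,

$$\Gamma_1=2D\theta+2c\gamma^2,\qquad\Gamma_2=4(1+h+c\gamma\theta)=4D+8c\gamma^2.$$

By (3.4) and $y=v-hx$, the left side is a quadratic form in $m,v,x$. Using (3.2), its coefficients are

$$\begin{aligned}\|m\|^2:&\quad2D\theta+2c\gamma^2-\Gamma_1=0,\\
\langle m,v\rangle:&\quad-4D-4c\gamma(1+\theta)+\Gamma_2=0,\\
\langle m,x\rangle:&\quad2cD(\gamma-\mu)-4n\theta+2c\Gamma_1-h\Gamma_2=4\theta\big[c(1+h)-n-c\gamma h\big]=0,\\
\langle v,x\rangle:&\quad-4cD\theta+8n\theta-c\theta\Gamma_2=4\theta h(2h-c+c\theta)=0,\\
\|x\|^2:&\quad2cD(D+a\gamma\mu)-4n(1+h-c\gamma\theta)+aD\Gamma_1+c\gamma h\Gamma_2\\&\qquad=4(1+h)(cD-n+c^2\gamma^2)=0,\\
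\|v\|^2:&\quad\tfrac{D(2\gamma+\mu)}{\gamma\theta}+4c(1+\theta^2)-\Gamma_2=-\beta.\end{aligned}$$

This proves (3.6). From $D\ge1-\theta^2$, $c\le\theta$ and $\theta\ge1/\sqrt2$ we get

$$\beta\ge\frac{(1-\theta^2)(2\theta^2-1)}\theta\ge0.$$

Since $\Phi(x)\ge0$ and $\langle q,y\rangle\ge0$, it follows that $U+W\le0$.

*Step 3: the upper bound.* Let $U_k$ be the value of $U$ at $x^k$. Steps 1 and 2 give $U_{k+1}\le R^2U_k$. Formula (3.5) is an algebraic identity, and $S$ remains nonnegative when $x$, $Fx$ and $y$ are all replaced by $0$. Therefore

$$0\le-\tfrac{2n}c\|w\|^2-2R\langle w,b_-\rangle+RX_-\le-\tfrac nc\|w\|^2+\tfrac{R^2}nU_k.$$

Hence $\|x^{k+1}\|^2\le\|w\|^2\le cD^{-2}R^{2k}U_0$. Finally, $U_0$ is a fixed quadratic form in $x^0,Fx^0,y^0$, and these vectors have norm at most $\|x^0\|$. So the method has the rate $R$.

*Step 4: exactness.* In $\mathbb R^2$ let $e=(1,0)$, let $A$ be the normal cone to $\mathbb Re$, and let $B=(I-F)/\lambda_1$ with

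$$F=\begin{pmatrix}-h&\sqrt{a-h^2}\\\sqrt{a-h^2}&h\end{pmatrix}.$$

Then $F^2=aI$, so (2.2) holds and $F(I-\theta F)^{-1}=(F+cI)/D$. For $x^0=e$ we have $y^0=-he$ and $s=-he-\theta Fe$. Thus

$$D\langle x^1,e\rangle=\langle(F+cI)s,e\rangle=-h(c-h)-\theta(a-ch)=-n.$$

By linearity, $x^k=(-R)^ke$ for all $k$. □

**Corollary 3.1** *The method converges for all problems satisfying (2.2) and all constant $\lambda_2\in(0,+\infty)$ if and only if $\rho\le1/\sqrt2$. For a given $\lambda_2\ge(1+\sqrt2)\lambda_1$, it converges for all these problems if and only if $R(\rho,\theta)<1$.*

*Proof* If $\rho\le1/\sqrt2$ and $0<\theta<1$, then $r_\tau<1$ for $\tau=|2\theta-1|$. If $\rho>1/\sqrt2$, then $R(\rho,\theta)>1$ for $\theta$ near $1$, and the example of Step 4 diverges. The last assertion follows from Theorem 3.2 and the same example. □

**Remark 3.1** We have $1+R=(1+h)^2/D$. The logarithmic derivative of this expression in $\theta$ is $a(1-2\theta)/(1+h)+2a\theta/D>0$. So beyond $(1+\sqrt2)\lambda_1$, a longer middle step always makes the worst case worse. The speed-up observed in [10] depends on the problem. □

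## 4 Application to equilibrium problems

Let $C\subset H$ be nonempty, closed and convex. Let $f:H\times H\to\mathbb R$ vanish on the diagonal and be convex and differentiable in its second argument. The equilibrium problem asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. As in [10], this is problem (P) with $A=N_C$ and $Bx=\nabla_2f(x,x)$, and then $J=P_C$. We need $B$ on all of $H$, because $z^k$ may leave $C$.

For $0<\delta<L$, let $\mathcal S(\delta,L)$ be the set of $L$-Lipschitz gradients of $\delta$-strongly convex functions on $H$, and put $\kappa=L/\delta$. Such operators are co-coercive with $\sigma=1/L$, and $I-\lambda_1B$ has the Lipschitz constant $\max\{|1-\lambda_1\delta|,|1-\lambda_1L|\}$. Example 1 and all the test problems of [10] are of this type.

**Theorem 4.1**

*(a) Let $A$ be maximal monotone, $B\in\mathcal S(\delta,L)$ and $\lambda_1=2/(L+\delta)$. For any middle steps $\lambda_2^k\in[0,+\infty]$,*

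$$\|x^k-x^*\|\le\sqrt\kappa\,\Big(\frac{(\kappa-1)^2}{4\kappa}\Big)^k\|x^0-x^*\|.$$

*If $\kappa\le3+2\sqrt2$, the method has a rate less than $1$ for each constant $\lambda_2\in(0,+\infty)$.*

*(b) Let $B$ be any symmetric positive definite matrix with condition number $\kappa>3+2\sqrt2$. There is a line $C$ such that, for $A=N_C$, for every $\lambda_1>0$ and for all sufficiently large $\lambda_2$, the method diverges from every $x^0\in C\setminus\{x^*\}$.*

*Proof* Part (a) is Theorem 3.1 with $\rho=(\kappa-1)/(\kappa+1)$.

For (b), let $e_1,e_2$ be unit eigenvectors for the extreme eigenvalues $\delta,L$ of $B$. Put $e=(e_1+e_2)/\sqrt2$, $e'=(e_2-e_1)/\sqrt2$ and $C=\mathbb Re$. Then $x^*=0$, and the iteration acts on $C$ as multiplication by a scalar. For $x^0=e$, the point $y^0$ does not depend on $\lambda_2$, and

$$(I+\lambda_2B)z^0=y^0+\lambda_2\tfrac{L-\delta}2e'.$$

As $\lambda_2\to+\infty$ we get $z^0\to\frac{L-\delta}2B^{-1}e'$. So the scalar $\langle z^0-\lambda_1Bz^0,e\rangle$ tends to

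$$\frac{L-\delta}2\langle B^{-1}e',e\rangle=-\frac{(\kappa-1)^2}{4\kappa}<-1.\qquad\square$$

The vector $e$ is the classical extremal vector of the Kantorovich inequality, and the rate in (a) is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$ minus one.

**Remark 4.1** The moduli reported for the three test problems of [10] give $\kappa\approx4.19$, $\kappa\approx4.09$ and $\kappa=2$. All three lie below $3+2\sqrt2\approx5.83$. Above this threshold, Corollary 3.1 decides which steps $\lambda_2\ge(1+\sqrt2)\lambda_1$ are safe when $\lambda_1=2/(L+\delta)$, since the example of Step 4 then belongs to $\mathcal S(\delta,L)$. For $\kappa=10$, the limit is $\lambda_2/\lambda_1\approx4.53$, whereas condition (3.6) of [10] stops at about $1.23$. □

The rate bound of [10, Remark 3.1] is best at $\lambda_1=\sigma=1/L$. For outer steps up to this length we can locate the limit of $\lambda_2$ for every $\kappa$.

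**Theorem 4.2** *Let $A=\partial g$ with $g$ proper, lower semicontinuous and convex, for instance $A=N_C$. Let $B\in\mathcal S(\delta,L)$, $0<\lambda_1\le1/L$ and $0<\lambda_2<+\infty$. Then*

$$\|x^k-x^*\|\le2\tilde R^k\|x^0-x^*\|,\qquad\tilde R=\frac{(1-\lambda_1\delta)^2}{1+\lambda_2\delta}\max\Big\{1,\frac{\lambda_2}{\lambda_1(2-\lambda_1\delta)}\Big\}.$$

*The method converges for all such $A$ and $B$ if and only if $\tilde R<1$, that is,*

$$\lambda_2\big(2(1-\lambda_1\delta)^2-1\big)<\lambda_1(2-\lambda_1\delta).\tag{4.1}$$

*If the reverse inequality holds strictly, the method has a cycle of length two on an equilibrium problem of this class in $\mathbb R^2$.*

*Proof* Here (2.2) holds with $\rho=1-\lambda_1\delta$. Put

$$\Delta=1-\theta\rho,\qquad\nu=\max\{1-\theta,\theta/(1+\rho)\},$$

so that $\tilde R=\rho^2\nu/\Delta$. For $\theta\le1/2$ the estimate follows from Lemma 2.1. We assume $\theta\ge1/2$ and use the normalization of Section 2.

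*Step 1: two cyclic inequalities.* The operator $G=\rho I-F$ is the $\rho$-Lipschitz gradient of a convex function $\chi$. By [1, Theorem 18.15],

$$\chi(u')\ge\chi(u)+\langle Gu,u'-u\rangle+\tfrac1{2\rho}\|Gu-Gu'\|^2.$$

Add these inequalities for the pairs $(0,u)$, $(u,u')$, $(u',0)$ and use $\rho I=F+G$. The result is

$$\langle Gu,Fu-Fu'\rangle\ge-\langle Gu',Fu'\rangle\qquad\forall u,u'\in H.\tag{4.2}$$

Taking $u=0$ shows that $\langle Gu',Fu'\rangle\ge0$ for all $u'$.

Fix $k\ge1$. Write $x,y,z$ for $x^k,y^k,z^k$, and put $z_-=z^{k-1}$ and $p=Fz_--x\in Ax$. The normalized $g$ is minimal at $0$, so

$$\langle p,x\rangle+\langle q,y-x\rangle\ge\big(g(x)-g(0)\big)+\big(g(y)-g(x)\big)\ge0.$$

Together with $\langle p-q,x-y\rangle\ge0$, this gives

$$\langle p-q,(1+\rho)x-y\rangle\ge-\rho\langle q,y\rangle.\tag{4.3}$$

*Step 2: the estimate.* Put

$$V(u)=\|Fu\|^2+2\langle Gu,Fu\rangle,\qquad e=Gx,\qquad b=y+(1+\rho)q,\qquad\eta=e+\rho(p-q).$$

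Then $\rho Fz_-=b+\eta$ and $b=\rho[(1+\rho)x-y]-(1+\rho)e$. By (4.3),

$$\langle b,\eta-e\rangle\ge-\rho^3\langle q,y\rangle-(1+\rho)\langle e,\eta-e\rangle.$$

By (2.3) and $\langle q,y\rangle\ge0$,

$$\|b\|^2-2\rho^3\langle q,y\rangle\ge\|y\|^2+(1+\rho)^2\|q\|^2\ge\|s\|^2/\nu^2.$$

Expanding $\|b+\eta\|^2$, we deduce that

$$\rho^2\|Fz_-\|^2\ge\|s\|^2/\nu^2+\|\eta\|^2-2(1+\rho)\langle e,\eta-e\rangle+2\langle b,e\rangle.\tag{4.4}$$

To bound the last term, note that $\rho s=\Delta Fz+Gz$ and $b=(\rho+\Delta)Fx-\rho s$. Inserting these in the first term of $b=(1+\rho)b-\rho(\rho Fz_--\eta)$ gives

$$b=\rho Fx+(1+\rho)\Delta(Fx-Fz)+\rho^2(Fx-Fz_-)-(1+\rho)Gz+\rho\eta.$$

Take the inner product with $e=Gx$, apply (4.2) to the first three terms, and substitute in (4.4). We obtain

$$\begin{aligned}\rho^2V(z_-)\ge{}&\|s\|^2/\nu^2-2(1+\rho)\Delta\langle Gz,Fz\rangle\\&+\|\eta-e\|^2+(1+2\rho)\|e\|^2-2(1+\rho)\langle Gz,e\rangle.\end{aligned}$$

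The second line is at least $-(1+\rho)\|Gz\|^2$. With $\omega=(\rho\nu)^{-2}$, we have

$$\|s\|^2/\nu^2=\omega\Delta^2V(z)+2\omega\theta\rho\Delta\langle Gz,Fz\rangle+\omega\|Gz\|^2.$$

Since $\theta\ge1/2$, both possible values of $\nu$ satisfy $\rho(1+\rho)\nu^2\le\theta$. Hence $\omega\ge\omega\theta\rho\ge1+\rho$, and so $\rho^2V(z_-)\ge\omega\Delta^2V(z)$. In other words,

$$V(z^k)\le\tilde R^2V(z^{k-1}).$$

Now $\|x^{k+1}\|^2\le V(z^k)$, and Lemma 2.1 gives $V(z^0)\le\rho^2\|z^0\|^2\le4\tilde R^2\|x^0\|^2$. This proves the estimate.

*Step 3: cycles.* Condition (4.1) fails exactly when $\theta\rho^2\ge(1+\rho)\Delta$. Suppose first that this inequality is strict. Choose $\alpha\in(0,\pi/4)$ so small that $\beta=\rho\cos(2\alpha)/\Delta$ satisfies $\beta\theta\rho\ge1+\rho$. Let $C$ be the convex cone generated by $e_\pm=(\pm\cos\alpha,\sin\alpha)$, and take

$$f(x,y)=\langle Bx,y-x\rangle,\qquad Bx=\delta x+\Big(0,\frac1{\lambda_1\sin\alpha}\Big).$$

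Start from $x^0=\xi e_+$, where

$$\xi=\frac{\beta-1}{1+\beta(1-\theta)\rho}.$$

The choice of $\alpha$ ensures that $\rho\xi\ge1$. Therefore

$$y^0=(\rho\xi-1)e_+,\qquad z^0=\frac{(1-\theta)\rho\xi-1}\Delta\,e_+=-\frac{1+\xi}{\rho\cos2\alpha}\,e_+.$$

The point $Fz^0$ has a positive component along the outer normal $(-\sin\alpha,-\cos\alpha)$ of the edge $\mathbb R_+e_-$, and $\langle Fz^0,e_-\rangle=\xi$. Hence $x^1=\xi e_-$, and by symmetry $x^2=x^0$.

In the case of equality, take $H=\mathbb R$, $g=|\cdot|/\lambda_1$ and $B=\delta I$. The same formulas for the iterates, with $\alpha=0$ and $e_\pm=\pm1$, give the cycle $\pm\xi$. □

**Remark 4.2** Condition (4.1) holds whenever $\lambda_2\le2\lambda_1$. The rate $\tilde R$ is exact for $\lambda_2\le(2-\lambda_1\delta)\lambda_1$, as $A=0$, $B=\delta I$ shows. For larger $\lambda_2$, only the threshold is claimed to be exact. The choice $\lambda_1=\sigma$, $\lambda_2=(2-\sigma\delta)\sigma$ gives

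$$\tilde R=\frac{(1-\sigma\delta)^2}{2-(1-\sigma\delta)^2}=1-4\sigma\delta+O(\sigma^2\delta^2).$$

The rate in [10, Remark 3.1], which does not require $B$ to be a gradient, is $1-\sigma\delta$. □

**Remark 4.3** Let $A$ be maximal monotone, and let $B$ be only $\sigma$-co-coercive and $\delta$-strongly monotone. The condition $\sigma\delta\ge1/2$ of [10] can then be weakened to $\sigma\delta\ge1/4$. Indeed, take $\lambda_1\in[1/(2\delta),2\sigma]$, so that $F$ is nonexpansive, and put $\varepsilon=\lambda_1/\lambda_2$. The case $\varepsilon\ge1$ is [10, Theorem 3.2]. For $\varepsilon<1$, after normalization we have $2\langle Bz,z\rangle\ge\|z\|^2$, and hence

$$\|x^k\|^2\ge\|s\|^2/\theta^2=\|Bz^k+\varepsilon z^k\|^2\ge\|Fz^k\|^2+\varepsilon\|z^k\|^2\ge(1+\varepsilon)\|x^{k+1}\|^2.$$

By Theorem 4.1(b), the constant $1/4$ cannot be lowered below $3-2\sqrt2\approx0.172$. □

## 5 Conclusion

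When the forward step is a $\rho$-contraction, the two outer steps guarantee convergence for every finite middle step exactly when $\rho\le1/\sqrt2$. For equilibrium problems with a smooth strongly convex potential, this gives the threshold $\kappa=3+2\sqrt2$, which no choice of $\lambda_1$ can improve. For larger $\kappa$, Theorems 3.2 and 4.2 give the limit of $\lambda_2$ in their respective parameter ranges.

We have not determined the exact rate under (2.2) for $\lambda_1<\lambda_2<(1+\sqrt2)\lambda_1$. Nor have we found the critical value of $\sigma\delta$ for operators that are not gradients, which we have only placed in $[3-2\sqrt2,\,1/4]$.
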